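\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\WAVE}{\hb_{\mathrm{WAVE}}}

\begin{document}
\begin{frontmatter}
\title{\textbf{One weighted average for every loss: the exact price of aggregating from marginal variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the one-shot method WAVE, each of $K$ agents sends a local estimate and its coordinate-wise variances, and the server averages with inverse-variance weights. These weights are designed for the Euclidean error, but the aggregate is also used for contrasts and predictions, whose errors depend on correlations that were never sent. We ask how close a single aggregate can come to the minimax risk for all quadratic losses at once. For Gaussian local estimates in high dimensions, we show that the best factor over all estimators, linear or not, is the value of an explicit convex program, and that a coordinate-wise weighted average attains it. In the worst case this factor is exactly $(K+2)/3$ for $K\le10$ and $(1+\sqrt{K-1})^2/4$ for $K\ge10$. The worst-case factor of WAVE is exactly $(1+\sqrt K)^2/4$, which is within $9/8$ of the optimum. On the example that is worst for WAVE, the new weights have a factor below $2$.
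\end{abstract}

\begin{keyword}
distributed learning \sep inverse-variance weighting \sep unknown correlation \sep simultaneous minimaxity
\end{keyword}
\end{frontmatter}

\section{Introduction}

In distributed learning, several agents hold separate samples, and a server estimates a common parameter $\bm\beta\in\mathbb R^p$ from their messages. The estimate is usually computed once and used many times. One user reads off a coefficient, another tests a contrast, and a third predicts in a new population. Each use has its own loss, and the server rarely knows these losses when it aggregates.

Existing methods use either one round of communication or several. Multi-round methods such as that of \citet{jordan} refine an initial estimate by exchanging gradients. One-shot methods average local estimates with scalar weights \citep{zhang,lee,dobriban} or with inverse covariance matrices \citep{zhu}. The latter choice, the weighted least-square estimator (WLSE), costs $O(p^2)$ numbers per agent. \citet{lu} proposed the weighted average estimator (WAVE), for which an agent sends only its estimate and the diagonal of its covariance matrix. They chose the weights to minimize the Euclidean mean squared error. They then derived the limit law of an arbitrary contrast $\bm a^\top\WAVE$, and used the estimator for prediction. The accuracy of both depends on the omitted correlations.

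Estimation from marginal variances also arises in meta-analysis \citep{riley}, track fusion \citep{forsling} and econometrics. The closest work is that of \citet{cocci}. They find the worst-case standard error for a given scalar target and the asymptotically linear estimator that minimizes it, also when some estimates are known to be independent. They point out that the optimal weights change with the target. \citet{cha} give the matching sharp lower bounds on standard errors.

This leaves a basic question about the two vectors that WAVE transmits. \emph{Can the server turn them into one estimate that is nearly minimax for every loss, and is WAVE such an estimate?} We call the largest ratio of an estimator's worst-case risk to the minimax risk, over all quadratic losses, its \emph{price}. Our answer has three parts.
\begin{enumerate}
\item[(a)] For given variances in high dimensions, the smallest price of any estimator is the value of a convex program. A coordinate-wise weighted average attains it.
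\item[(b)] The supremum of this smallest price, over all dimensions and variances, is
\begin{equation}\label{CK}
C_K=\begin{cases}(K+2)/3,&2\le K\le10,\\[2pt] (1+\sqrt{K-1})^2/4,&K\ge10.\end{cases}
\end{equation}
\item[(c)] The worst-case price of WAVE is $(1+\sqrt K)^2/4$. For $K\ge9$ this equals $C_{K+1}$, so WAVE pays what the best rule pays with one more agent.
\end{enumerate}

Methodologically, we obtain weights that need no extra communication and can improve on the price of WAVE by a factor of order $K$. Theoretically, we pass from one prescribed target to all targets at once, and our lower bounds cover nonlinear, biased and randomized estimators. We know of no earlier bound on this price.

As for notation, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. The letters $j,k$ index agents, and $d,i$ index coordinates. The $d$-th coordinate of $\bm\beta$ is $\beta^{(d)}$. We assume $K\ge2$.

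Section 2 defines the price and the new weights. Section 3 states the theorems. Section 4 evaluates them on examples, and Section 5 discusses their limits. All proofs are in the Appendix.

\section{Methodologies}

The server receives independent local estimates
\begin{equation}\label{model}
\hb_j\sim N(\bm\beta,\bS_j),\qquad j=1,\dots,K,
\end{equation}
and the $K\times p$ table $\bv=(v_{jd})$ of their variances. Sample sizes are absorbed into $\bS_j$. We call $\bS=(\bS_1,\dots,\bS_K)$ \emph{compatible} if each $\bS_j$ is positive definite with diagonal $(v_{j1},\dots,v_{jp})$. An estimator $\bm T$ is any measurable, possibly randomized, function of what the server receives.

For a positive semidefinite matrix $\bQ$, define the worst-case risk and the minimax risk by
\[
R(\bm T,\bQ)=\sup_{\bm\beta\in\mathbb R^p}\ \sup_{\bS\ \mathrm{compatible}}\E(\bm T-\bm\beta)^\top\bQ(\bm T-\bm\beta),\qquad M(\bQ)=\inf_{\bm T}R(\bm T,\bQ).
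\]
Three choices of $\bQ$ are of particular interest:
\begin{description}
\item[(a)] the identity, which gives the Euclidean error;
\item[(b)] $\bm a\bm a^\top$, which gives the error of the contrast $\bm a^\top\bm\beta$;
\item[(c)] $\E\bm X\bm X^\top$, which gives the excess prediction error for new covariates $\bm X$.
\end{description}
The price of $\bm T$ and the optimal price are
\[
\rho(\bm T)=\sup_{\bQ\succeq0,\ \bQ\ne0}\frac{R(\bm T,\bQ)}{M(\bQ)},\qquad \rho^\star(\bv)=\inf_{\bm T}\rho(\bm T).
\]
Thus $\bm T$ competes with a server that receives the same messages and is also told the loss.

Weights $\bw=(w_{kd})$ with $\sum_kw_{kd}=1$ for each $d$ define the average $\hb_{\bw}=\sum_k\mathbf W_k\hb_k$, where $\mathbf W_k=\mathrm{diag}(w_{k1},\dots,w_{kp})$. WAVE, before its final thresholding step, is the case
\[
w^o_{kd}=\bar v_d/v_{kd},\qquad \bar v_d=\Big(\sum_jv_{jd}^{-1}\Big)^{-1}.
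\]
A standard Bayes argument identifies a family of losses for which it is optimal.

\begin{prop}\label{p:bayes}
For every compatible $\bS$, we have $M(\bQ)\ge\tr\{\bQ(\sum_j\bS_j^{-1})^{-1}\}$. If $\bQ$ is diagonal, then $R(\WAVE,\bQ)=M(\bQ)=\sum_dQ_{dd}\bar v_d$.
\end{prop}

To treat all losses, we add an auxiliary $K\times K$ matrix $\bx=(x_{jk})$ with $x_{jk}>0$ and $\sum_jx_{jk}=1$ for each $k$. Define
\begin{equation}\label{prog}
G_{jd}(\bw,\bx)=\frac1{v_{jd}}\sum_{k=1}^K\frac{w_{kd}^2v_{kd}}{x_{jk}},\qquad G=\max_{j,d}G_{jd},\qquad \Gamma(\bv)=\inf_{\bw,\bx}G(\bw,\bx).
\end{equation}
The function $w^2/x$ is jointly convex, and \eqref{prog} is a second-order cone program. Its optimality conditions will supply the least favorable losses.

\begin{prop}\label{p:kkt}
The infimum in \eqref{prog} is attained. At a minimizer there are numbers $\theta_{jd}\ge0$, $s_k>0$ and $\nu_d\ge0$ such that
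\begin{align}
&\sum_d\theta_{jd}w_{kd}^2v_{kd}=s_k^2x_{jk}^2\quad\text{for all }j,k,\label{k1}\\
&w_{kd}v_{kd}\sum_j\frac{\theta_{jd}}{x_{jk}}=\nu_d\quad\text{for all }k,d,\label{k2}\\
&\sum_{j,d}\theta_{jd}v_{jd}=1,\qquad\sum_ks_k^2=\sum_d\nu_d=\Gamma(\bv).\label{k3}
\end{align}
\end{prop}

By \eqref{k2}, whenever $\nu_d>0$ the optimal weights are inverse variances multiplied by a correction that depends on the whole table. We call the resulting estimator the universal weighted average (UWAVE). It is computed by Algorithm \ref{alg}.

\begin{algorithm}[htbp]
\caption{UWAVE.}\label{alg}
\LinesNumbered
\KwIn{The vectors $\hb_j$ and $(v_{j1},\dots,v_{jp})$, $j=1,\dots,K$.}
\KwOut{An estimate of $\bm\beta$ and a bound on its price.}
Solve \eqref{prog} for $(\bw,\bx)$\;
Return $\hb_{\bw}$ and $G(\bw,\bx)$.
\end{algorithm}

\textbf{\em Comparison with WLSE.} \citet{lu} state that WAVE and WLSE have the same mean squared error. This holds when the $\bS_j$ are all diagonal or all proportional, but not in general. Take $K=p=2$, unit variances, and correlations $c$ and $-c$. Then WAVE has error $1$ and WLSE has error $1-c^2$. This is why our benchmark is $M(\bQ)$, which uses the same information as WAVE.

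\textbf{\em Comparison with scheduling and fusion rules.} If $\sum_j\bm c_j=\bm a$, the worst-case variance of the estimator $\sum_j\bm c_j^\top\hb_j$ of $\bm a^\top\bm\beta$ is
\begin{equation}\label{load}
\sum_j\Big(\sum_d|c_j^{(d)}|\sqrt{v_{jd}}\Big)^2.
\end{equation}
It is approached as the correlations tend to $\pm1$ \citep{cocci}. Expression \eqref{load} is a sum of squared machine loads, with coordinates as jobs and standard errors as processing times. In this reading, WAVE is the inverse-square allocation of \citet{ckk}, whose makespan ratio is $(K+1)/2$. Fixing the weights before the target is known is analogous to oblivious routing. Our extremal table, indexed by pairs of agents, adapts a construction of \citet{azar}. Those results have no counterpart of matrix losses or nonlinear estimators. The matrix $\bx$ enters through the weighted Cauchy--Schwarz inequality that also underlies covariance intersection \citep{julier}, where the unknown correlations are between agents.

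\section{Theoretical analysis}

We use two conditions.
\begin{description}
\item[(C1)] The local estimates follow \eqref{model}, and $\bv$ is known to the server.
\item[(C2)] The table $\bv_p$ consists of the first $p$ columns of an infinite sequence in $(0,\infty)^K$, and every column is a cluster point of that sequence.
\end{description}
Condition (C1) is assumed throughout. It holds exactly for local least squares with fixed full-rank designs and Gaussian errors of known variance, and every compatible $\bS$ arises in this way. It is also the usual large-sample approximation for local M-estimators. Condition (C2) describes the high-dimensional limit with $K$ fixed, and is assumed only where stated. It holds if finitely many columns are repeated periodically. It also holds almost surely if the columns are independent draws from any one distribution.

The first theorem says that a weighted average is never much worse than WLSE would be under some other compatible correlations.

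\begin{theorem}\label{t:upper}
Let $(\bw,\bx)$ be feasible for \eqref{prog}.
\begin{description}
\item[(1)] For every compatible $\bS$ there is a compatible $\bS'$ such that
\[
\mathrm{Cov}_{\bS}(\hb_{\bw})\preceq G(\bw,\bx)\Big(\sum_j(\bS_j')^{-1}\Big)^{-1}.
\]
\item[(2)] $\rho(\hb_{\bw})\le G(\bw,\bx)$. In particular, the price of UWAVE is at most $\Gamma(\bv)$.
\end{description}
\end{theorem}

Our main result is the converse. In high dimensions, no processing of the two vectors improves on UWAVE.

\begin{theorem}\label{t:lower}
Under (C2),
\[
\lim_{p\to\infty}\rho^\star(\bv_p)=\lim_{p\to\infty}\Gamma(\bv_p).
\]
\end{theorem}

The proof secretly assigns each coordinate to a random agent. It then builds a loss from this assignment and the multipliers in Proposition \ref{p:kkt}. A server that is told the loss does well by reading each coordinate from its assigned agent. The data carry no information about the assignment, and the errors are arranged so that nonlinear processing gains almost nothing.

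The worst case of the program has a closed form.

\begin{theorem}\label{t:const}
With suprema over all $p$ and all $K\times p$ tables,
\[
\sup_{\bv}\rho^\star(\bv)=\sup_{\bv}\Gamma(\bv)=C_K,
\]
where $C_K$ is given by \eqref{CK}. A price of at most $C_K$ can be guaranteed by weights for which $(w_{1d},\dots,w_{Kd})$ depends only on $(v_{1d},\dots,v_{Kd})$.
\end{theorem}

We next determine the price of WAVE. Let $\omega=\max_{j,d}w^o_{jd}$ be its largest weight, and put
\[
\omega_K=\frac{1+K^{-1/2}}2,\qquad F_K(t)=\Big(t+\sqrt{(K-1)t(1-t)}\Big)^2 .
\]
Note that $F_K(1/K)=1$ and $F_K(\omega_K)=(1+\sqrt K)^2/4$, which is the maximum of $F_K$.

\begin{theorem}\label{t:wave}
The following hold.
\begin{description}
\item[(1)] For every table,
\[
\rho(\WAVE)\le\min\Big\{F_K\big(\min(\omega,\omega_K)\big),\ \sum_j\max_dw^o_{jd}\Big\}\le\frac{(1+\sqrt K)^2}{4}.
\]
\item[(2)] For each $t\in[1/K,\omega_K]$ there is a table with $p=K$ and $\omega=t$ on which $\rho(\WAVE)=F_K(t)$. This price is attained at the contrast $\sum_d\beta^{(d)}$. On the same table $\Gamma(\bv)\le1/t$, which is below $2$ when $t=\omega_K$.
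\end{description}
\end{theorem}

\begin{coro}\label{cor}
The following hold.
\begin{description}
\item[(1)] The worst-case price of WAVE is at most $\frac98C_K$, with equality at $K=4$. Its ratio to $C_K$ tends to $1$ as $K\to\infty$.
\item[(2)] $\Gamma(\bv)=1$ if and only if the table $\bv$ has rank one. In that case WAVE is minimax for every $\bQ$.
\item[(3)] If $v_{kd}\le hv_{jd}$ for all $j,k,d$, then $\rho(\WAVE)\le h$. For each $h\ge1$, the supremum of $\rho^\star$ over such tables is at least $h\,(1+h/\sqrt{K-1})^{-2}$.
\end{description}
\end{coro}

The table has rank one exactly when the weights of WAVE do not depend on the coordinate. So under (C2), the limiting optimal price exceeds $1$ precisely when WAVE differs from a scalar weighted average. Part (3) shows that with many agents and bounded heterogeneity $h$, the worst-case optimal price tends to $h$, and WAVE achieves it.

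\section{Numerical studies}

All numbers in this section are evaluations of the formulas above.

\textbf{Example 1.} Let $p=K=49$. Agent $j$ estimates coordinate $j$ with standard error $1$, and every other coordinate with standard error $8$. For each coordinate, WAVE gives weight $4/7$ to the precise agent and $1/112$ to each other agent. By \eqref{load}, its worst-case standard error for $\sum_d\beta^{(d)}$ is $28$. Reading each coordinate from its precise agent gives standard error $7$, whatever the correlations. Up to scale, this is the table of Theorem \ref{t:wave}(2) with $t=\omega_K$. The price of WAVE is $16$, and that of UWAVE is at most $7/4$. Table \ref{tab} gives other values of $K$.

\begin{table}[htbp]
\centering
\caption{Prices for several numbers of agents.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$K$&2&4&10&20&49&100\\
\midrule
Optimal worst-case price $C_K$&1.333&2.000&4.000&7.179&15.714&29.975\\
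Worst-case price of WAVE&1.457&2.250&4.331&7.486&16.000&30.250\\
UWAVE bound on WAVE's worst table&1.172&1.333&1.519&1.635&1.750&1.818\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Example 2.} In Experiment 1 of \citet{lu}, the agents share one covariate distribution and differ only in noise level and sample size. The table of asymptotic variances therefore has rank one, and the price of WAVE in the limiting Gaussian model is $1$. The effect in Example 1 requires that different agents be relatively precise on different coordinates.

\section{Concluding remarks}

We have determined how well one estimate, built from local estimates and their marginal variances, can serve all quadratic losses. The price is bounded independently of the dimension and grows like $K/4$ in the worst case. WAVE is nearly optimal in that worst case. UWAVE is optimal on each sequence of tables satisfying (C2), and the server can compute its guarantee from the messages it already has.

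The analysis has three limitations. First, it treats Gaussian local estimates with known variances, so it does not cover the bias of penalized fits or the gains from sparsity. Second, the lower bounds concern servers that receive these two vectors, and do not apply to other messages of the same length. Third, the proof of Theorem \ref{t:lower} uses losses of growing rank. A single contrast is already worst for WAVE, but we have not determined the optimal price when only contrasts are allowed.

\section*{Appendix: Proofs of the main results}

\noindent\textbf{Proof of Proposition \ref{p:bayes}.}
Fix $\bS$ and give $\bm\beta$ the prior $N(\bm0,\tau^2\mathbf I)$. The Bayes risk is $\tr\{\bQ(\tau^{-2}\mathbf I+\sum_j\bS_j^{-1})^{-1}\}$. Letting $\tau\to\infty$ proves the first claim. For diagonal $\bQ$, the risk of WAVE is $\sum_dQ_{dd}\bar v_d$ under every compatible $\bS$. This equals the lower bound obtained from diagonal $\bS_j$. \hfill$\square$

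\medskip
\noindent\textbf{Proof of Proposition \ref{p:kkt}.}
Temporarily allow $x_{jk}=0$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Then $G$ is lower semicontinuous and $G\ge G_{kd}\ge w_{kd}^2$, so a minimizer exists. If it has $x_{jk}=0$, then $w_{kd}=0$ for all $d$. We may then replace column $k$ of $\bx$ by $(1/K,\dots,1/K)^\top$ without changing $G$. Hence there is a minimizer with all $x_{jk}>0$.

Near such a point, $G$ is a maximum of finitely many smooth functions. So there is a probability vector $(\lambda_{jd})$, supported on the pairs with $G_{jd}=\Gamma(\bv)$, for which the point is stationary for $\sum\lambda_{jd}G_{jd}$ under the equality constraints. With $\theta_{jd}=\lambda_{jd}/v_{jd}$,
\begin{equation}\label{lag}
\Gamma(\bv)=\sum_{j,d}\lambda_{jd}G_{jd}=\sum_{j,k,d}\frac{\theta_{jd}w_{kd}^2v_{kd}}{x_{jk}}.
\end{equation}
Stationarity in $\bx$ gives \eqref{k1} with $s_k\ge0$, and stationarity in $\bw$ gives \eqref{k2}. Substituting each of them into \eqref{lag} gives \eqref{k3}.

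If $\theta_{jd}=0$ for all $j$, then $\nu_d=0$. Otherwise \eqref{k2} shows that every $w_{kd}$ has the sign of $\nu_d$. These weights sum to one, so they and $\nu_d$ are positive. Finally, choose $(j,d)$ with $\theta_{jd}>0$. Then \eqref{k1} gives $s_k>0$ for every $k$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:upper}.}

\textit{Proof of result (1).} Put $\mathbf V_k=\mathbf W_k\bS_k\mathbf W_k$. The covariance of $\hb_{\bw}$ is $\mathbf V=\sum_k\mathbf V_k$, which is positive definite because $\sum_k\mathbf W_k=\mathbf I$. The positive definite matrix $G^{-1}\sum_k\mathbf V_k/x_{jk}$ has diagonal entries $v_{jd}G_{jd}/G\le v_{jd}$. Add a nonnegative diagonal matrix to make them equal to $v_{jd}$, and call the result $\bS'_j$. Then $\bS'$ is compatible.

Let $\mathbf P=(\sum_j(\bS_j')^{-1})^{-1}$. For $\bm a\in\mathbb R^p$, put $\bm c_j=(\bS_j')^{-1}\mathbf P\bm a$, so that $\sum_j\bm c_j=\bm a$. Since $\sum_jx_{jk}=1$, the Cauchy--Schwarz inequality gives
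\[
G\,\bm a^\top\mathbf P\bm a=G\sum_j\bm c_j^\top\bS'_j\bm c_j\ge\sum_k\sum_j\frac{\|\mathbf V_k^{1/2}\bm c_j\|^2}{x_{jk}}\ge\sum_k\|\mathbf V_k^{1/2}\bm a\|^2=\bm a^\top\mathbf V\bm a .
\]

\textit{Proof of result (2).} The estimator is unbiased. By result (1) and Proposition \ref{p:bayes}, its risk is $\tr(\bQ\mathbf V)\le G\tr(\bQ\mathbf P)\le G\,M(\bQ)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:lower}.}
The sequence $\Gamma(\bv_p)$ is nondecreasing. It is at most $K$, as one sees by taking $\bw=\bw^o$ and $x_{jk}=1/K$. By Theorem \ref{t:upper}, it suffices to prove that $\liminf_p\rho^\star(\bv_p)\ge\Gamma_D$ for each fixed $D$, where $\Gamma_D=\Gamma(\bv_D)$. Take $w_{kd},x_{jk},\theta_{jd},s_k,\nu_d$ from Proposition \ref{p:kkt} for the table $\bv_D$. In this proof, $d$ ranges over $1,\dots,D$.

Fix $\gamma\in(0,1)$ and integers $r\ge6$ and $m\ge1$. By (C2), for all large $p$ there are disjoint sets $I_1,\dots,I_D\subset\{1,\dots,p\}$, each of size $m$, with
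\[
\gamma^2v_{kd}<v_{ki}<\gamma^{-2}v_{kd}\qquad(i\in I_d,\ 1\le k\le K).
\]
Let $I$ be their union. Let $\bm T$ be an estimator, and write $\bm\Delta=\bm T-\bm\beta$. We may assume $\rho(\bm T)\le\Gamma_D$, since otherwise the bound \eqref{final} below is immediate. Constants $C,C'$ depend only on $\bv_D$ and $\gamma$.

\textit{Step 1: random correlations and a random loss.} Draw the following variables independently:
\begin{itemize}
\item $J_i$ uniform on $\{1,\dots,K\}$, and $\bm g_{ki}$ uniform on the unit sphere of $\mathbb R^r$, for $i\in I$;
\item $\bm\beta\sim N(\bm0,r\mathbf I_p)$, $\bm Z_k\sim N(\bm0,\mathbf I_r)$ and $\xi_{ki}\sim N(0,1)$.
\end{itemize}
Put $y_{ki}=\bm g_{ki}^\top\bm Z_k$, and let the data be
\[
\widehat\beta_k^{(i)}=\beta^{(i)}+\gamma\sqrt{v_{kd}}\,y_{ki}+\sqrt{v_{ki}-\gamma^2v_{kd}}\ \xi_{ki}\qquad(i\in I_d).
\]
For $i\notin I$, let $\widehat\beta_k^{(i)}=\beta^{(i)}+\sqrt{v_{ki}}\,\xi_{ki}$. Given $\bm\beta$, the $\bm g$'s and the $J$'s, the data follow \eqref{model} with a compatible $\bS$. Note that the data do not involve the $J$'s.

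For $i\in I_d$, define $t_i\ge0$ and $\bm u_i\in\mathbb R^{Kr}$ by
\[
t_i=\frac{K\theta_{J_id}}m,\qquad\bm u_i=\Big(\frac{w_{kd}\sqrt{v_{kd}}}{s_kx_{J_ik}}\,\bm g_{ki}\Big)_{k=1}^K .
\]
Define $\bQ$ by $\bm z^\top\bQ\bm z=\|\sum_{i\in I}t_iz^{(i)}\bm u_i\|^2$. This matrix depends only on the $\bm g$'s and $J$'s. Conditioning on them and on $\bm\beta$ gives
\begin{equation}\label{cond}
\E\,\bm\Delta^\top\bQ\bm\Delta\le\rho(\bm T)\,\E M(\bQ).
\end{equation}
The same argument for the loss on coordinate $i\in I$ alone gives
\begin{equation}\label{coord}
\E(\Delta^{(i)})^2\le\Gamma_D\,v_{1i}\le C.
\end{equation}

\textit{Step 2: the minimax risk is small.} For each realization of the $\bm g$'s and $J$'s, consider the estimator that takes coordinate $i$ from agent $J_i$. Put
\[
\mathbf H_j=\sum_{i:J_i=j}t_i\bm u_i\bm u_i^\top,\qquad L_j=\sum_d\ \sum_{i\in I_d:\,J_i=j}t_iv_{jd}.
\]
For any numbers $e_i$, we have $\|\sum_{i:J_i=j}t_ie_i\bm u_i\|^2\le\|\mathbf H_j\|\sum_{i:J_i=j}t_ie_i^2$. Under every compatible $\bS$, the errors of different agents are independent and centered. Hence
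\[
M(\bQ)\le\gamma^{-2}\sum_j\|\mathbf H_j\|L_j .
\]
Each of $\mathbf H_j$ and $L_j$ is a sum of $D$ averages of $m$ bounded i.i.d.\ terms. The off-diagonal blocks of $\E\mathbf H_j$ vanish. By \eqref{k1}, its $k$-th diagonal block is
\[
\sum_d\frac{\theta_{jd}w_{kd}^2v_{kd}}{s_k^2x_{jk}^2}\cdot\frac{\mathbf I_r}r=\frac{\mathbf I_r}r .
\]
Also $\sum_j\E L_j=1$ by \eqref{k3}. The law of large numbers and bounded convergence give
\begin{equation}\label{small}
\E M(\bQ)\le\frac{1+\epsilon_m}{\gamma^2r},
\end{equation}
where $\epsilon_m\ge0$ does not depend on $p$ or $\bm T$, and $\epsilon_m\to0$ as $m\to\infty$ with $D,r$ fixed.

\textit{Step 3: the error of $\bm T$ is correlated with the $y$'s.} We show that
\begin{equation}\label{corr}
\E\Big[\Delta^{(i)}\sum_k\frac{y_{ki}}{\sqrt{v_{kd}}}\Big]\ge\gamma-\frac{C'}{\sqrt r}\qquad(i\in I_d).
\end{equation}
We use the integration by parts behind the van Trees inequality \citep{gill}. Fix $i\in I_d$. Condition on the randomization of $\bm T$ and on all the variables drawn in Step 1 except $\beta^{(i)}$ and $\bm g_{1i},\dots,\bm g_{Ki}$. Then $\beta^{(i)},y_{1i},\dots,y_{Ki}$ are independent, and $y_{ki}$ has the continuously differentiable density
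\[
f_k(y)\propto\big(1-y^2/\|\bm Z_k\|^2\big)_+^{(r-3)/2}.
\]
Put $\psi_k=-f_k'(y_{ki})/f_k(y_{ki})=(r-3)y_{ki}/(\|\bm Z_k\|^2-y_{ki}^2)$.

Unconditionally, $B=y_{ki}^2/\|\bm Z_k\|^2$ has the law $\mathrm{Beta}(\frac12,\frac{r-1}2)$ and is independent of $\bm Z_k$. Moreover,
\[
\E\frac B{1-B}=\frac1{r-3},\qquad\E\frac B{(1-B)^2}=\frac{r-2}{(r-3)(r-5)},\qquad\E\|\bm Z_k\|^{-2}=\frac1{r-2}.
\]
Thus $\E\psi_ky_{ki}=\E y_{ki}^2=1$ and $\E\psi_k^2=(r-3)/(r-5)$, so that
\begin{equation}\label{score}
\E(\psi_k-y_{ki})^2=\frac2{r-5}.
\end{equation}

Under the conditioning, $\bm T$ is a function of the variables $\eta_k=\beta^{(i)}+\gamma\sqrt{v_{kd}}\,y_{ki}$, $1\le k\le K$. The joint density of $(\beta^{(i)},\bm\eta)$ is
\[
f(b,\bm\eta)\propto e^{-b^2/(2r)}\prod_kf_k\Big(\frac{\eta_k-b}{\gamma\sqrt{v_{kd}}}\Big).
\]
For fixed $\bm\eta$, it is continuously differentiable and compactly supported in $b$. Hence $\int(T^{(i)}(\bm\eta)-b)\,\partial_bf\,db=\int f\,db$. Integrating over $\bm\eta$ and removing the conditioning, we obtain
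\[
\E\Big[\Delta^{(i)}\Big(\sum_k\frac{\psi_k}{\gamma\sqrt{v_{kd}}}-\frac{\beta^{(i)}}r\Big)\Big]=1 .
\]
Both factors are square integrable, which justifies the use of Fubini's theorem. Now multiply by $\gamma$, replace $\psi_k$ by $y_{ki}$, and drop $\beta^{(i)}/r$. By \eqref{coord}, \eqref{score} and $\E(\beta^{(i)}/r)^2=1/r$, the last two changes alter the expectation by at most $C'/\sqrt r$. This proves \eqref{corr}.

\textit{Step 4: the risk of $\bm T$ is large.} Let $\bm U=(s_k\bm Z_k)_{k=1}^K$, so that $\E\|\bm U\|^2=r\Gamma_D$ by \eqref{k3}. Consider
\[
S=\bm U^\top\sum_{i\in I}t_i\Delta^{(i)}\bm u_i=\frac Km\sum_d\sum_{i\in I_d}\Delta^{(i)}\sum_k\frac{\theta_{J_id}}{x_{J_ik}}\,w_{kd}\sqrt{v_{kd}}\,y_{ki}.
\]
The $J$'s are independent of the pair formed by $\bm\Delta$ and the $y$'s. Average over them and apply \eqref{k2}, then \eqref{corr} and \eqref{k3}. This gives
\[
\E S=\sum_d\frac{\nu_d}m\sum_{i\in I_d}\E\Big[\Delta^{(i)}\sum_k\frac{y_{ki}}{\sqrt{v_{kd}}}\Big]\ge\Gamma_D\Big(\gamma-\frac{C'}{\sqrt r}\Big).
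\]
By the Cauchy--Schwarz inequality, \eqref{cond} and \eqref{small},
\[
(\E S)^2\le r\Gamma_D\,\E\bm\Delta^\top\bQ\bm\Delta\le\gamma^{-2}(1+\epsilon_m)\Gamma_D\,\rho(\bm T).
\]
Therefore, for all large $p$ and every $\bm T$,
\begin{equation}\label{final}
\rho(\bm T)\ge\frac{\gamma^2\,(\gamma-C'/\sqrt r)_+^2}{1+\epsilon_m}\,\Gamma_D .
\end{equation}
Take the infimum over $\bm T$. Then let $p\to\infty$, $m\to\infty$, $r\to\infty$ and $\gamma\to1$, in this order. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:const}.}
Repeating the columns of a table does not change $\Gamma$, and periodic repetition satisfies (C2). So the two suprema are equal by Theorems \ref{t:upper} and \ref{t:lower}. Next, observe that
\begin{equation}\label{Cmin}
C_K=\min_{0<\alpha\le1}\Big(\frac1\alpha+\frac{K-1}{4-\alpha}\Big).
\end{equation}
Indeed, the function is convex on $(0,4)$ with minimizer $4/(1+\sqrt{K-1})$, and this is at most $1$ exactly when $K\ge10$.

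\textit{Step 1: $\Gamma(\bv)\le C_K$.} Let $\alpha$ attain \eqref{Cmin}, and put $\kappa=4-\alpha$. Set $x_{jj}=1/(C_K\alpha)$, and $x_{jk}=1/(C_K\kappa)$ for $j\ne k$. This $\bx$ is feasible and does not depend on the table. Fix one column $(v_1,\dots,v_K)$. We need a probability vector $\bm w$ such that
\[
\phi_j(\bm w):=\frac1{v_j}\Big(\alpha w_j^2v_j+\kappa\sum_{k\ne j}w_k^2v_k\Big)\le1\quad\text{for all }j.
\]
The $\phi_j$ are convex. By the minimax theorem, it suffices to show that $\min_{\bm w}\sum_j\lambda_j\phi_j(\bm w)\le1$ for every probability vector $\bm\lambda$.

Let $\bm q$ be the probability vector with $q_j\propto\lambda_j/v_j$, and put $\ell(q)=\alpha q+\kappa(1-q)$. Then $\sum_j\lambda_j\phi_j=\sum_kw_k^2v_k\ell(q_k)/\sum_jq_jv_j$. By the Cauchy--Schwarz inequality, its minimum over $\bm w$ satisfies
\[
\Big(\sum_jq_jv_j\Big)^{-1}\Big(\sum_k\frac1{v_k\ell(q_k)}\Big)^{-1}\le\Big(\sum_k\varphi(q_k)\Big)^{-2},\qquad\varphi(q)=\sqrt{q/\ell(q)} .
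\]
It remains to prove that $\sum_k\varphi(q_k)\ge1$.

The function $q\ell(q)$ increases on $[0,\frac12]$ and equals $1$ at $\frac12$. So $\varphi(q)/q$ is decreasing and at least $1$ on $(0,\frac12]$. This settles the case where all $q_k\le\frac12$. If some $q_k=1$, the sum is $\alpha^{-1/2}\ge1$.

In the remaining case, some $q_k=q\in(\frac12,1)$. The monotonicity of $\varphi(q)/q$ shows that the other terms add up to at least $\varphi(1-q)$. Put $A=1/\varphi(q)$, $B=1/\varphi(1-q)$ and $P=AB$. Then
\[
A^2=\alpha+\kappa\frac{1-q}q,\qquad B^2=\alpha+\kappa\frac q{1-q}.
\]
Hence $P\ge\alpha+\kappa=4$ and $(A^2-\alpha)(B^2-\alpha)=\kappa^2$. The latter identity gives
\[
\alpha\{(A+B)^2-P^2\}=(1-\alpha)P^2+2\alpha P+\alpha^2-\kappa^2=(P-4)\{(1-\alpha)P+4-2\alpha\}\ge0 .
\]
Thus $\varphi(q)+\varphi(1-q)=(A+B)/P\ge1$. This proves Step 1, and also the last assertion of the theorem.

\textit{Step 2: sharpness.} Index the columns by the sets $E\subset\{1,\dots,K\}$ of size one or two. Let $v_{jE}=1$ for $j\in E$, and $v_{jE}=H$ otherwise. Take $H$ so large that $\delta=K\sqrt{C_K/H}<1$. Let $(\bw,\bx)$ be a minimizer, with value $\Gamma\le C_K$.

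For $j\in E$ and $k\notin E$, we have $Hw_{kE}^2\le G_{jE}\le C_K$. Hence $\sum_{k\in E}w_{kE}\ge1-\delta$. Put $\Gamma'=\Gamma/(1-\delta)^2$ and $\bar x=K^{-1}\sum_jx_{jj}\in(0,1)$. The singleton columns give $x_{jj}\ge1/\Gamma'$, and so $\bar x\ge1/\Gamma'$.

For an ordered pair $j\ne k$ and $E=\{j,k\}$,
\[
\Gamma\ge G_{jE}\ge\frac{w_{jE}^2}{x_{jj}}+\frac{w_{kE}^2}{x_{jk}} .
\]
Over all $K(K-1)$ ordered pairs, each of the sums $\sum w_{jE}$ and $\sum w_{kE}$ is at least $(1-\delta)K(K-1)/2$. The two denominators sum to $K(K-1)\bar x$ and $K(1-\bar x)$, respectively. Summing the inequalities and applying Cauchy--Schwarz to each term gives
\[
4\Gamma'\ge\frac1{\bar x}+\frac{K-1}{1-\bar x}.
\]
Set $\alpha'=1/(\Gamma'\bar x)$ and $\kappa'=(K-1)/\{\Gamma'(1-\bar x)\}$. We have shown that $\alpha'\le1$ and $\alpha'+\kappa'\le4$. By \eqref{Cmin},
\[
\Gamma'=\frac1{\alpha'}+\frac{K-1}{\kappa'}\ge\frac1{\alpha'}+\frac{K-1}{4-\alpha'}\ge C_K .
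\]
Letting $H\to\infty$ completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:wave}.}

\textit{Proof of result (1).} For inverse-variance weights,
\[
G_{jd}(\bw^o,\bx)=w^o_{jd}\sum_k\frac{w^o_{kd}}{x_{jk}} .
\]
Let $L=\sum_j\max_dw^o_{jd}$. The choice $x_{jk}=\max_dw^o_{jd}/L$ gives $G\le L$.

For the other bound, let $t=\min(\omega,\omega_K)$ and $s=\sqrt{(K-1)t(1-t)}$. Take $x_{jj}=t/(t+s)$, and $x_{jk}=s/\{(K-1)(t+s)\}$ for $j\ne k$. Then $G_{jd}=(t+s)\chi(w^o_{jd})$, where
\[
\chi(u)=\frac{u^2}t+\frac{(K-1)u(1-u)}s,\qquad\chi(t)=t+s .
\]
The derivative $\chi'$ is affine and $\chi'(0)>0$. Also $\chi'(t)=2-(K-1)(2t-1)/s$, which is positive for $t\le\frac12$. For $t>\frac12$ it has the sign of $1-K(2t-1)^2$, so it is nonnegative for $t\le\omega_K$ and zero at $t=\omega_K$. Thus $\chi$ increases on $[0,t]$, and $t$ is its global maximizer when $t=\omega_K$. In either case $G\le(t+s)^2=F_K(t)$. Theorem \ref{t:upper} now gives the result.

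\textit{Proof of result (2).} Let $p=K$ and $v_{dd}=1/t$, and let $v_{jd}=(K-1)/(1-t)$ for $j\ne d$. Then $\bar v_d=1$ and $\omega=t$. By \eqref{load}, the worst-case variance of WAVE for $\sum_d\beta^{(d)}$ is
\[
K\Big(\sqrt t+\sqrt{(K-1)(1-t)}\Big)^2=\frac Kt\,F_K(t).
\]
The unbiased estimator $\sum_d\widehat\beta_d^{(d)}$ has variance $K/t$ under every compatible $\bS$. So the risk ratio at this contrast is at least $F_K(t)$, and result (1) gives equality. Finally, take $w_{kd}=1\{k=d\}$ and $x_{jk}=1/v_{jk}$. This pair is feasible and has $G_{jd}=1/t$ for all $j,d$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}

\textit{Proof of result (1).} For $K\le10$, use $(1+\sqrt K)^2\le\frac32(K+2)$, which is an equality at $K=4$. For $K\ge10$, the ratio $\{(1+\sqrt K)/(1+\sqrt{K-1})\}^2$ decreases to $1$, and it is below $1.09$ at $K=10$.

\textit{Proof of result (2).} Theorem \ref{t:upper} gives $\Gamma\ge\rho^\star\ge1$. If $\bv$ has rank one, then $L=1$ in the preceding proof, so $\Gamma=\rho(\WAVE)=1$.

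Conversely, suppose a minimizer has $G=1$. Put $c_{kd}=w_{kd}^2v_{kd}$ and $c_d=\sum_kc_{kd}$. Then $c_d\ge\bar v_d$, with equality only for the weights $w^o_{kd}$. By $G_{jd}\le1$ and the Cauchy--Schwarz inequality,
\[
\frac1{v_{jd}}\le\Big(\sum_k\frac{c_{kd}}{x_{jk}}\Big)^{-1}\le\frac{\sum_kc_{kd}x_{jk}}{c_d^2}.
\]
Summing over $j$ gives $1/\bar v_d\le1/c_d$, so all these inequalities are equalities. Hence $\bw=\bw^o$ and all $c_{kd}>0$. Equality in Cauchy--Schwarz then forces $x_{jk}=x_j$ for all $k$. Thus $v_{jd}=\bar v_d/x_j$, and $\bv$ has rank one.

\textit{Proof of result (3).} Here $w^o_{jd}\le h/K$, so Theorem \ref{t:wave}(1) gives the upper bound. For the lower bound, take $p=K$ and $v_{dd}=1$, with $v_{jd}=h$ for $j\ne d$. By convexity, we may average a minimizer over simultaneous permutations of agents and coordinates. Then $w_{dd}=u$ for some $u$, the other weights equal $(1-u)/(K-1)$, and the off-diagonal entries of $\bx$ are at most $1/(K-1)$. The terms $G_{jd}$ with $j\ne d$ and with $j=d$ give, respectively,
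\[
\Gamma\ge(K-1)u^2/h,\qquad\Gamma\ge h(1-u)^2 .
\]
Hence $1\le|u|+|1-u|\le\sqrt\Gamma\,\{\sqrt{h/(K-1)}+1/\sqrt h\}$. Repeat the columns periodically and apply Theorem \ref{t:lower}. \hfill$\square$

\end{document}
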